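\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Inequalities for the variance of a total asymmetric loss in linear error models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider prediction errors that are linear combinations of independent symmetric unimodal noises with finite variances. Each error is charged by its own asymmetric linear loss. We determine exactly the coefficient matrices for which the correction minimizing the expected total loss never increases the variance of that loss, for all log-concave noises and all prices. They include all non-negative matrices. For these matrices and noises, the variance falls by at least the whole contribution of the asymmetry. For identically distributed generalized Gaussian noises, the variance inequality holds for all non-negative matrices and all prices if and only if the exponent is at least one. We also prove it for infinitely divisible noises when the matrix is non-negative and all losses are asymmetric in the same direction, and for normal, logistic and hyperbolic secant noises with arbitrary matrices and prices.
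\end{abstract}

\section{Introduction}
Let $\hat y_1,\dots,\hat y_n$ be predictions of $y_1,\dots,y_n$. We call a random variable \emph{symmetric unimodal} if it has an even density that is non-increasing on $\R_{\ge0}$. Our standing assumptions are as follows.
\begin{enumerate}
\item[(I)] The errors $\hat y_i-y_i$ are realizations of
$$
Z_i=\sum_{j=1}^m a_{ij}\xi_j\qquad(1\le i\le n),
$$
where the \emph{noises} $\xi_j$ are independent and symmetric unimodal with finite variances, and $A=(a_{ij})$ is a real matrix with no zero row.
\item[(II)] For \emph{prices} $k_{i1},k_{i2}>0$, the total loss is
$$
L(z):=\sum_{i=1}^nL_i(z_i),\qquad
L_i(z_i):=\begin{cases}k_{i1}z_i,&z_i\ge0,\\-k_{i2}z_i,&z_i<0.\end{cases}
$$
\end{enumerate}
Let $C\in\R^n$ be the minimizer of $c\mapsto\Ex[L(Z+c)]$. It depends only on the prices and the marginal distributions of the errors, whereas the variance of $L$ also depends on their joint distribution. We ask when
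\begin{equation}\label{eq:W}
\Va[L(Z+C)]\le\Va[L(Z)],
\end{equation}
and when we have the stronger inequality
\begin{equation}\label{eq:S}
\Va[L(Z+C)]\le\Va[L(Z)]-\Va\Bigl[\sum_{i=1}^n\frac{k_{i1}-k_{i2}}2Z_i\Bigr].
\end{equation}
The right side of \eqref{eq:S} equals the variance of the symmetric loss $\sum_i\frac12(k_{i1}+k_{i2})|Z_i|$. So \eqref{eq:S} says that the correction removes at least all the variance caused by the asymmetry.

Our main result settles the question for the class of noises with log-concave densities.

\begin{thm}\label{thm:main}
For a matrix $A$ as in {\rm(I)}, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] For any two rows $i$ and $l$, the products $a_{ij}a_{lj}$ $(1\le j\le m)$ are all non-negative or all non-positive.
\item[\rm(b)] Inequality \eqref{eq:S} holds for all log-concave noises and all prices.
\item[\rm(c)] Inequality \eqref{eq:W} holds for all uniformly distributed noises, of arbitrary widths, and all prices.
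\end{enumerate}
\end{thm}

Condition (a) holds for every non-negative matrix. It therefore covers cumulative errors, aggregated errors, and autoregressions and moving averages with non-negative coefficients. It also covers AR(1), MA(1) and one-factor models with coefficients of either sign.

The next theorem allows heavy tails, such as those of Student's distribution with more than two degrees of freedom, at the cost of a condition on the prices.

\begin{thm}\label{thm:ID}
Suppose that the noises are infinitely divisible, that $A$ is non-negative, and that the numbers $k_{i1}-k_{i2}$ are all non-negative or all non-positive. Then \eqref{eq:W} holds.
\end{thm}

For some classical noises, no sign condition is needed.

\begin{thm}\label{thm:any}
Inequality \eqref{eq:S} holds for all prices in each of the following cases.
\begin{enumerate}
\item[\rm(i)] Each noise is normal, logistic or hyperbolic secant, with any scale, and $A$ is arbitrary.
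\item[\rm(ii)] The noises have a common Laplace distribution, and in each row of $A$ the second largest of the numbers $|a_{ij}|$ is at least half of the largest.
\end{enumerate}
\end{thm}

In the generalized Gaussian family, the Laplace distribution is an exact threshold.

\begin{thm}\label{thm:GG}
Let the noises have a common density proportional to $\exp(-|x|^\beta)$, where $\beta>0$, and let $n$ and $m$ be arbitrary.
\begin{enumerate}
\item[\rm(i)] For every $\beta$, inequality \eqref{eq:W} holds if $A$ and the prices are as in Theorem~\ref{thm:ID}.
\item[\rm(ii)] Inequality \eqref{eq:W} holds for all non-negative matrices and all prices if and only if $\beta\ge1$.
\item[\rm(iii)] If \eqref{eq:W} holds for all real matrices and all prices, then $1\le\beta\le2$.
\end{enumerate}
\end{thm}

The converse of (iii) holds for $\beta=2$ by Theorem~\ref{thm:any}. We expect it for $1\le\beta<2$ too, but we have not proved it. We also leave open whether Theorem~\ref{thm:ID} holds without infinite divisibility.

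For a symmetric unimodal $X$, put $\theta_X(c):=2\Pr(X\le c)-1$. The key to Theorem~\ref{thm:main} is the following lemma about a single noise.

\begin{lem}\label{lem:one}
Let $\xi$ have an even log-concave density. Let $W_1,\dots,W_n$ be integrable random variables independent of $\xi$, each of which is zero or symmetric unimodal. Put
$$
g_{i,c}(x):=\Ex|x+W_i-c|+\theta_{\xi+W_i}(c)\,x.
$$
Then, for any $\lambda_i\ge0$ and $c_i\in\R$,
$$
\Va\Bigl[\sum_{i=1}^n\lambda_i\,g_{i,c_i}(\xi)\Bigr]\le\Va\Bigl[\sum_{i=1}^n\lambda_i\,g_{i,0}(\xi)\Bigr].
$$
\end{lem}

For $n=1$, inequality \eqref{eq:W} was proved by Yamaguchi, Yamaguchi and Nishii \cite{YYN} for generalized Gaussian errors, and by Yamaguchi, Yamaguchi and Hori \cite{YYH} for all symmetric unimodal errors. These results extend to independent errors by summation, but they give no information on covariances. Theorems~\ref{thm:main} and~\ref{thm:GG} show that dependence can indeed reverse the inequality. To our knowledge, \eqref{eq:S} for log-concave errors is new even when $n=1$. For normal noises, \eqref{eq:S} can also be derived from Price's formula \cite{Price}.

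The proofs use several known tools. We expand covariances by Hoeffding's identity \cite{Hoe} and duplication of variables. Bonnefont, Hillion and Saumard \cite{BHS} used this method to obtain lower bounds for covariances under sign conditions on second derivatives. Here we combine it with Pr\'ekopa's theorem \cite{Pre} to obtain upper bounds. In Lemma~\ref{lem:one} we use the $H^{-1}$ inequality of Klartag \cite{Kla}, in the form given by Barthe and Klartag \cite{BK}. Its hypothesis is precisely the first-order condition defining $C$. Theorems~\ref{thm:ID} and~\ref{thm:any} rest on an expansion of the kind studied by Houdr\'e, P\'erez-Abreu and Surgailis \cite{HPS}.

The problem comes from electricity procurement, where surplus and shortage have different unit costs. Yamaguchi, Hori and Ideguchi \cite{YHI} observed numerically that minimizing the expected cost of one delivery period often gives a small variance as well. A buyer, however, pays the sum over many periods. The prices change from period to period, and one shock to demand affects several periods. Assumptions (I) and (II) describe this total.

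\section{Proof of results}

\subsection{The optimal correction and the variance}
Put $w_i:=(k_{i1}+k_{i2})/2$ and $\theta_i:=(k_{i1}-k_{i2})/(k_{i1}+k_{i2})$, so that $L_i(z)=w_i(|z|+\theta_iz)$. Choosing prices is the same as choosing $w_i>0$ and $\theta_i\in(-1,1)$. Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorem; see \cite{DJ}). Hence there is a unique $c_i$ with $\theta_{Z_i}(c_i)=\theta_i$. Since
$$
\frac{d}{dc}\Ex[L_i(Z_i-c)]=w_i\bigl(\theta_{Z_i}(c)-\theta_i\bigr),
$$
we have $C_i=-c_i$. For non-zero linear forms $X$ and $Y$ in the noises, define
$$
\ell^X_c(x):=|x-c|+\theta_X(c)x,\qquad K_{X,Y}(c,d):=\Cov\bigl(\ell_c^X(X),\ell_d^Y(Y)\bigr).
$$
Note that $\Ex[(\ell^X_c)'(X)]=0$. An even function and an odd function of the noise vector are uncorrelated, so
\begin{align}
\Va[L(Z+C)]&=\sum_{i,l}w_iw_lK_{Z_i,Z_l}(c_i,c_l),\label{eq:VC}\\
\Va[L(Z)]&=\sum_{i,l}w_iw_lK_{Z_i,Z_l}(0,0)+\Va\Bigl[\sum_iw_i\theta_iZ_i\Bigr].\label{eq:V0}
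\end{align}
Thus \eqref{eq:S} is equivalent to
\begin{equation}\label{eq:S2}
\sum_{i,l}w_iw_lK_{Z_i,Z_l}(c_i,c_l)\le\sum_{i,l}w_iw_lK_{Z_i,Z_l}(0,0).
\end{equation}

We will use the following decomposition twice. Let $W$ be integrable, and zero or symmetric unimodal, and let $c\ge0$. Then $\Ex|x+W-c|=e_c(x)-\gamma_c(x)$, where
$$
e_c(x):=\Ex\max\{|x+W|,c\},\qquad\gamma_c(x):=\Ex\bigl[\sgn(x+W)\min\{|x+W|,c\}\bigr].
$$
The function $e_c$ is even and $\gamma_c$ is odd. For almost all $t\ge0$,
\begin{equation}\label{eq:der}
e_c'(t)=\Pr(|W+c|<t),\qquad\gamma_c'(t)=\partial_ce_c(t)=\Pr(|W+t|<c).
\end{equation}
By unimodality, $e_c'(t)$ is non-increasing in $c\ge0$, and $\gamma_c'(t)$ is non-increasing in $t\ge0$.

\subsection{Log-concave noises}
We first separate the effects of single noises from their interactions.

\begin{lem}\label{lem:exp}
Let $X=\sum_ja_j\xi_j$ and $Y=\sum_jb_j\xi_j$, where the noises are log-concave. There are functions $p_{jk}$ on $\R^2$, each maximal at the origin, such that for all $c$ and $d$,
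$$
K_{X,Y}(c,d)=\sum_j\Cov\bigl(\Ex[\ell_c^X(X)\mid\xi_j],\Ex[\ell_d^Y(Y)\mid\xi_j]\bigr)+\sum_{k<j}a_jb_ja_kb_k\,p_{jk}(c,d).
$$
\end{lem}

\begin{proof}
Let $F_j$ and $\sigma_j^2$ be the distribution function and the variance of $\xi_j$, and put
$$
H_j(x,y):=F_j(\min\{x,y\})\bigl(1-F_j(\max\{x,y\})\bigr).
$$
Hoeffding's identity states that, for Lipschitz functions $g$ and $h$,
$$
\Cov(g(\xi_j),h(\xi_j))=\iint g'(x)h'(y)H_j(x,y)\,dx\,dy.
$$
In particular, $H_j/\sigma_j^2$ is a bounded continuous probability density. It satisfies $H_j(-x,-y)=H_j(x,y)$. It is log-concave, because $F_j$ and $1-F_j$ are log-concave, and minima and products preserve log-concavity.

Let $(\xi_j')$ be an independent copy of $(\xi_j)$. Let $g$ and $h$ be smooth, with bounded first and second derivatives. For $S\subset\{1,\dots,m\}$ and $j\notin S$, put
$$
\mu(S):=\Ex\Bigl[g(X)\,h\Bigl(\sum_{r\in S}b_r\xi_r+\sum_{r\notin S}b_r\xi_r'\Bigr)\Bigr],\qquad D_j\mu(S):=\mu(S\cup\{j\})-\mu(S).
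$$
Telescoping twice gives
\begin{align*}
\Cov(g(X),h(Y))&=\sum_jD_j\mu(\{1,\dots,j-1\})\\
&=\sum_jD_j\mu(\emptyset)+\sum_{k<j}D_kD_j\mu(\{1,\dots,k-1\}).
\end{align*}
Here $D_j\mu(\emptyset)=\Cov(\Ex[g(X)\mid\xi_j],\Ex[h(Y)\mid\xi_j])$. Applying Hoeffding's identity in the $j$th variable and then in the $k$th, we get
$$
D_kD_j\mu(\{1,\dots,k-1\})=a_jb_ja_kb_k\,\sigma_j^2\sigma_k^2\,\Ex[g''(\tilde X)h''(\tilde Y)],
$$
where $(\tilde X,\tilde Y)=\sum_r(a_rU_r,b_rU_r')$ and the pairs $(U_r,U_r')$ are independent. The pair has density $H_r/\sigma_r^2$ for $r\in\{j,k\}$. It is $(\xi_r,\xi_r)$ for $r<k$, and $(\xi_r,\xi_r')$ for the remaining $r$.

If $a_jb_ja_kb_k=0$, put $p_{jk}:=0$. Otherwise $(\tilde X,\tilde Y)$ has a bounded continuous even density $q$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}, $q$ is log-concave. Hence
$$
q(c,d)=\sqrt{q(c,d)q(-c,-d)}\le q(0,0).
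$$
Put $p_{jk}:=4\sigma_j^2\sigma_k^2q$. Finally, take for $g$ and $h$ mollifications of $\ell^X_c$ and $\ell^Y_d$. They converge uniformly, and their second derivatives converge to $2\delta_c$ and $2\delta_d$. This gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). Insert Lemma~\ref{lem:exp} in both sides of \eqref{eq:S2}. By (a), all the coefficients $a_{ij}a_{lj}a_{ik}a_{lk}$ are non-negative. So each interaction term on the left is at most the corresponding term on the right. The other terms on the left add up to $\sum_j\Va[\Phi_j]$, where $\Phi_j:=\Ex[\sum_iw_i\ell^{Z_i}_{c_i}(Z_i)\mid\xi_j]$.

Fix $j$ and put $\xi:=\xi_j$. When $a_{ij}\ne0$, put $W_i:=Z_i/a_{ij}-\xi$. Since $\theta_{\xi+W_i}(c_i/a_{ij})=\sgn(a_{ij})\theta_{Z_i}(c_i)$, we have
$$
\Phi_j=\sum_{i:\,a_{ij}\ne0}w_i|a_{ij}|\,g_{i,\,c_i/a_{ij}}(\xi)+\text{constant}.
$$
By Lemma~\ref{lem:one}, proved below, $\Va[\Phi_j]$ is at most its value at $c_1=\dots=c_n=0$. This gives \eqref{eq:S2}.

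(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Let $X$ and $Y$ be errors with different indices, and suppose that
\begin{equation}\label{eq:bad}
K_{X,Y}(0,d)>K_{X,Y}(0,0)\quad\text{for some $d>0$ with $\theta_Y(d)<1$.}
\end{equation}
Give $X$ the weight $1$ and all other errors the weight $w$. Take $\theta_i=\theta_Y(d)$ at the index of $Y$ and $\theta_i=0$ elsewhere. By \eqref{eq:VC} and \eqref{eq:V0},
$$
\Va[L(Z+C)]-\Va[L(Z)]=2w\bigl(K_{X,Y}(0,d)-K_{X,Y}(0,0)\bigr)+O(w^2).
$$
So \eqref{eq:bad} implies that \eqref{eq:W} fails for small $w$. Discarding odd parts, we also see that
\begin{equation}\label{eq:even}
K_{X,Y}(0,d)-K_{X,Y}(0,0)=\Cov\bigl(|X|,(d-|Y|)_+\bigr).
\end{equation}

If (a) fails, there are errors $X=\sum_ra_r\xi_r$ and $Y=\sum_rb_r\xi_r$ with $a_jb_j>0>a_kb_k$ for some $j$ and $k$. Choose $\xi_j$ and $\xi_k$ so that $U:=b_j\xi_j$ and $U':=-b_k\xi_k$ are uniform on $[-1,1]$. Let the other noises be uniform on $[-\delta,\delta]$. At $\delta=0$ we have $Y=U-U'$ and $X=\alpha U+\alpha'U'$ with $\alpha,\alpha'>0$. In that case
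$$
\lim_{d\downarrow0}\frac{\Ex[|X|(d-|Y|)_+]}{\Ex[(d-|Y|)_+]}=(\alpha+\alpha')\Ex|U|>\Ex|X|.
$$
Thus the covariance in \eqref{eq:even} is positive for some $d\in(0,1)$. It remains positive for small $\delta>0$, so (c) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $p$ be the density of $T:=|\xi|$, and put $Q(t):=\Pr(T>t)$. Integrals in $t$ are taken over $\{t>0:p(t)>0\}$. Log-concavity gives $p(0)p(t+s)\le p(t)p(s)$ for $s,t\ge0$. Integrating in $s$, we get
\begin{equation}\label{eq:haz}
p(0)Q(t)\le p(t).
\end{equation}

\emph{Step 1.} Fix one variable $W=W_i$, omit the index $i$, and let $c\ge0$. The even part of $g_c$ is $e_c$, and the odd part is $o_c(x):=\theta_{\xi+W}(c)x-\gamma_c(x)$. Also $g_{-c}(x)=g_c(-x)$. By \eqref{eq:der}, $\Ex[\gamma_c'(T)]=\theta_{\xi+W}(c)$, so $\Ex[o_c'(T)]=0$. Define
$$
B_c(t):=\Ex[o_c'(T)\one_{\{T>t\}}]=-\Cov\bigl(\gamma_c'(T),\one_{\{T>t\}}\bigr).
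$$
We have $B_0=0$. Since $\gamma_c'$ is non-increasing with values in $[0,1]$, we have $0\le B_c\le Q$. We claim that
\begin{equation}\label{eq:key}
\partial_cB_c(t)\le p(t)\,e_c'(t),\qquad|\partial_cB_c(t)|\le p(t)
\end{equation}
almost everywhere. The symmetry of $W$ gives $\gamma_c'(t)=\Ex[\sgn(W+c)\one_{\{|W+c|>t\}}]$. Hence $B_c(t)=\Ex[h_t(W+c)]$, where
$$
h_t(x):=\sgn(x)\bigl(1-Q(\min\{|x|,t\})\bigr)Q(\max\{|x|,t\}).
$$
The function $h_t$ is Lipschitz. For $|x|<t$, its derivative is $p(|x|)Q(t)$, which lies in $[0,p(t)]$ by \eqref{eq:haz}. For $|x|>t$, its derivative is $-(1-Q(t))p(|x|)$, which lies in $[-p(t),0]$. Now \eqref{eq:key} follows from \eqref{eq:der}.

\emph{Step 2.} Take two indices $i$ and $l$, possibly equal. Write $e_c,B_c$ for the functions attached to $W_i$, and $\tilde e_d,\tilde B_d$ for those attached to $W_l$. For $c,d\ge0$, put
$$
J_{il}(c,d):=\Cov\bigl(e_c(T),\tilde e_d(T)\bigr)+\int\frac{B_c(t)\tilde B_d(t)}{p(t)}\,dt.
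$$
The integral is finite by \eqref{eq:haz}. We show that
\begin{equation}\label{eq:J}
J_{il}(c,d)\le J_{il}(0,0).
\end{equation}
From \eqref{eq:der} and $\tilde e_d(T)=\tilde e_d(0)+\int\tilde e_d'(t)\one_{\{T>t\}}\,dt$, we obtain
$$
\partial_c\Cov\bigl(e_c(T),\tilde e_d(T)\bigr)=\Cov\bigl(\gamma_c'(T),\tilde e_d(T)\bigr)=-\int B_c\,\tilde e_d'\,dt,
$$
and similarly for $\partial_d$. The second bound in \eqref{eq:key}, together with $B_c,\tilde B_d\le Q$, shows that $J_{il}$ is absolutely continuous along segments and justifies differentiation under the integral. Therefore
$$
(\partial_c+\partial_d)J_{il}=\int\tilde B_d\Bigl(\frac{\partial_cB_c}p-e_c'\Bigr)dt+\int B_c\Bigl(\frac{\partial_d\tilde B_d}p-\tilde e_d'\Bigr)dt\le0
$$
by the first bound in \eqref{eq:key}. If $c\ge d$, this gives $J_{il}(c,d)\le J_{il}(c-d,0)$. On the axis we have $\partial_cJ_{il}(c,0)=-\int B_c\tilde e_0'\,dt\le0$. This proves \eqref{eq:J} for $c\ge d$, and the other case is symmetric.

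\emph{Step 3.} We use the one-dimensional case of \cite[Proposition~10]{BK}: if $\xi$ has a log-concave density and $o$ is Lipschitz with $\Ex[o'(\xi)]=0$, then
$$
\Va[o(\xi)]^{1/2}\le\sup_u\Ex[o'(\xi)u(\xi)],
$$
where $u$ runs over the locally Lipschitz functions with $\Ex[u(\xi)^2]<\infty$ and $\Ex[u'(\xi)^2]\le1$.

Apply this to $o:=\sum_i\lambda_i\sgn(c_i)\,o_{i,|c_i|}$, the odd part of $\sum_i\lambda_ig_{i,c_i}$. Since $o'$ is even, it suffices to consider even $u$. With $B:=\sum_i\lambda_i\sgn(c_i)B_{i,|c_i|}$, Fubini's theorem and the Cauchy--Schwarz inequality give
$$
\Ex[o'(T)u(T)]=\int B\,u'\,dt\le\Bigl(\int\frac{B^2}p\,dt\Bigr)^{1/2}.
$$
We have $|B|\le\sum_i\lambda_iB_{i,|c_i|}$, and the even and odd parts are uncorrelated. Hence, by \eqref{eq:J},
\begin{align*}
\Va\Bigl[\sum_i\lambda_ig_{i,c_i}(\xi)\Bigr]&\le\sum_{i,l}\lambda_i\lambda_lJ_{il}(|c_i|,|c_l|)\\
&\le\sum_{i,l}\lambda_i\lambda_lJ_{il}(0,0)=\Va\Bigl[\sum_i\lambda_ig_{i,0}(\xi)\Bigr].\qedhere
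\end{align*}
\end{proof}

\subsection{Infinitely divisible noises}
Here we bound $K_{X,Y}$ for one pair $X=\sum_ja_j\xi_j$, $Y=\sum_jb_j\xi_j$ at a time. We add a small normal variable to $X$ and another to $Y$, independent of each other and of the noises. The quantities $K_{X,Y}(c,d)$, $\theta_X(c)$ and $\theta_Y(d)$ converge to their original values as the added variances tend to zero, and $\Ex[XY]$ is unchanged. So we may assume that, for some $\varepsilon>0$,
\begin{equation}\label{eq:decay}
0<\varphi(s,t):=\Ex[e^{\mathrm i(sX+tY)}]\le e^{-\varepsilon(s^2+t^2)}.
\end{equation}

Let $\tau$ be the covariance of the normal components of $X$ and $Y$. Let $\nu_j$ be the L\'evy measure of $\xi_j$, which is symmetric and has a finite second moment. For Lipschitz functions $g$ and $h$, put
\begin{align*}
\cE_1(g,h)&:=\tau\Ex[g'(X)]\Ex[h'(Y)]\\
&\qquad+\sum_j\int\Ex[g(X+a_jx)-g(X)]\,\Ex[h(Y+b_jx)-h(Y)]\,\nu_j(dx).
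\end{align*}

For Theorem~\ref{thm:any} we need a second form. Suppose that $(X,Y)$ is the sum of a normal vector and an independent series $\sum_k(u_k,v_k)\Lambda_k$. Here the $\Lambda_k$ are independent with density $e^{-|x|}/2$, and $\sum_k(u_k^2+v_k^2)<\infty$. Let $\Lambda$ be one more independent variable with this density, and put $X_k:=X+u_k\Lambda$ and $Y_k:=Y+v_k\Lambda$. Define
\begin{align*}
\cE_2(g,h)&:=\tau\Ex[g'(X)]\Ex[h'(Y)]+\sum_k2u_kv_k\Ex[g'(X_k)]\Ex[h'(Y_k)]\\
&\qquad+\sum_k\Ex[g(X_k)-g(X)]\,\Ex[h(Y_k)-h(Y)].
\end{align*}

\begin{lem}\label{lem:four}
Assume \eqref{eq:decay}. Let $\cE$ be $\cE_1$, or $\cE_2$ when it is defined. Then
$$
K_{X,Y}(c,d)-K_{X,Y}(0,0)\le\cE(\ell_c^X,\ell_d^Y)-\cE(\ell_0^X,\ell_0^Y).
$$
\end{lem}

\begin{proof}
Put $\cR(g,h):=\Cov(g(X),h(Y))-\cE(g,h)$, extended bilinearly to complex functions. This form depends only on $g'$ and $h'$. By dominated convergence, it is continuous when the derivatives converge boundedly almost everywhere.

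Put $\varphi_0(s,t):=\varphi(s,0)\varphi(0,t)$. The L\'evy--Khintchine formula gives $\varphi=\varphi_0e^R$, where
$$
R(s,t):=-\tau st+\sum_j\int(e^{\mathrm isa_jx}-1)(e^{\mathrm itb_jx}-1)\,\nu_j(dx).
$$
The function $R$ is real and is bounded in absolute value by a constant times $|st|$. Put $N(s,t):=\cR(e^{\mathrm is\,\cdot},e^{\mathrm it\,\cdot})$. We claim that
\begin{equation}\label{eq:N}
0\le N(s,t)=N(-s,-t)\le\text{constant}\cdot s^2t^2e^{-\varepsilon(s^2+t^2)}.
\end{equation}

For $\cE_1$, we have $N=\varphi_0(e^R-1-R)$. This lies between $0$ and $\frac12R^2\max\{\varphi,\varphi_0\}$, which gives \eqref{eq:N}.

For $\cE_2$, put $x=u_ks$, $y=v_kt$ and
$$
r_k:=\frac{(1+x^2)(1+y^2)}{1+(x+y)^2},\qquad\text{so that}\qquad1-\frac1{r_k}=\frac{x^2y^2-2xy}{(1+x^2)(1+y^2)}.
$$
Then $R=-\tau st+\sum_k\log r_k$, while $\cE_2(e^{\mathrm is\,\cdot},e^{\mathrm it\,\cdot})=\varphi_0\{-\tau st+\sum_k(1-1/r_k)\}$. Hence
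$$
N=\varphi_0(e^R-1-R)+\varphi_0\sum_k\Bigl(\log r_k-1+\frac1{r_k}\Bigr).
$$
Since $1/r_k\le2$, each summand lies between $0$ and $(\log r_k)^2$. The L\'evy--Khintchine formula for $\Lambda_k$, whose variance is $2$, gives $|\log r_k|\le2|u_kv_kst|$. So \eqref{eq:N} holds again.

Divide $N$ by $s$, by $t$, or by $st$, and let these variables tend to zero. By \eqref{eq:N}, $\cR$ vanishes when one argument is linear and the other is linear or a complex exponential as above. Now use
$$
|x-c|=\lim_{M\to\infty}\frac1\pi\int_{1/M\le|s|\le M}\frac{1-\cos s(x-c)}{s^2}\,ds.
$$
The derivatives in $x$ converge boundedly, so
$$
\cR(\ell_c^X,\ell_d^Y)=\frac1{\pi^2}\iint\frac{N(s,t)}{s^2t^2}\cos(sc+td)\,ds\,dt.
$$
Since $N\ge0$, this is maximal at $c=d=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ID}]
Since $Z$ and $-Z$ have the same distribution, we may assume that all $\theta_i\ge0$, and hence all $c_i\ge0$. By \eqref{eq:VC} and \eqref{eq:V0}, it suffices to prove that
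\begin{equation}\label{eq:pair}
K_{X,Y}(c,d)\le K_{X,Y}(0,0)+\theta_X(c)\theta_Y(d)\Ex[XY]
\end{equation}
when $c,d\ge0$ and all $a_j,b_j\ge0$. Apply \eqref{eq:der} with $W=X$ to the function
$$
t\mapsto\Ex[\ell_c^X(X+t)-\ell_c^X(X)].
$$
For $t\ge0$, its even and odd parts satisfy
$$
0\le e_c(t)-e_c(0)\le e_0(t)-e_0(0),\qquad0\le\theta_X(c)t-\gamma_c(t)\le\theta_X(c)t.
$$
The same holds for $Y$ and $d$. In $\cE_1(\ell_c^X,\ell_d^Y)$, the term with $\tau$ vanishes. The products of an even part and an odd part integrate to zero, because $\nu_j$ is symmetric. Hence
$$
\cE_1(\ell_c^X,\ell_d^Y)\le\cE_1(\ell_0^X,\ell_0^Y)+\theta_X(c)\theta_Y(d)\sum_ja_jb_j\int x^2\,\nu_j(dx).
$$
The last sum equals $\Ex[XY]-\tau$, and $\tau\ge0$. Lemma~\ref{lem:four} now gives \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The logistic density $1/(4\cosh^2(x/2))$ and the hyperbolic secant density $1/(\pi\cosh x)$ have the characteristic functions
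$$
\frac{\pi s}{\sinh\pi s}=\prod_{k\ge1}\Bigl(1+\frac{s^2}{k^2}\Bigr)^{-1},\qquad\frac1{\cosh(\pi s/2)}=\prod_{k\ge1}\Bigl(1+\frac{s^2}{(2k-1)^2}\Bigr)^{-1}.
$$
So both are densities of sums of independent Laplace variables with scales at most $1$. Thus $\cE_2$ is defined in both cases of the theorem.

Let $f_X$, $p_k$ and $q_k$ be the densities of $X$, $X_k$ and $Y_k$. We have $f_X=p_k-u_k^2p_k''$. Integration by parts gives
$$
\Ex[\ell_c^X(X_k)-\ell_c^X(X)]=2u_k^2p_k(c),\qquad\Ex[(\ell_c^X)'(X_k)]=-2u_k^2p_k'(c).
$$
Therefore
\begin{equation}\label{eq:E2}
\cE_2(\ell_c^X,\ell_d^Y)=4\sum_ku_k^2v_k^2\bigl\{p_k(c)q_k(d)+2u_kv_k\,p_k'(c)q_k'(d)\bigr\}.
\end{equation}
Suppose that
\begin{equation}\label{eq:32}
p_k\ge\tfrac23f_X\quad\text{for all }k,
\end{equation}
and likewise for $Y$. Then, on $\R_{\ge0}$,
$$
\bigl(p_k^2+2u_k^2(p_k')^2\bigr)'=2p_k'\,(3p_k-2f_X)\le0.
$$
So $p_k^2+2u_k^2(p_k')^2\le p_k(0)^2$ on $\R$, and likewise for $q_k$. By the Cauchy--Schwarz inequality, each expression in braces in \eqref{eq:E2} is at most $p_k(0)q_k(0)$. Lemma~\ref{lem:four} then gives $K_{X,Y}(c,d)\le K_{X,Y}(0,0)$, and \eqref{eq:S2} follows.

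It remains to prove \eqref{eq:32}. This inequality is preserved by rescaling and by adding an independent variable to $X$. In case (i), we keep only the noise from which $\Lambda_k$ comes. In case (ii), we keep only the two terms with the largest coefficients. It is then enough to show that
\begin{equation}\label{eq:32b}
\Ex[f(x+u\Lambda)]\ge\tfrac23f(x)\qquad(x\in\R,\ |u|\le1),
\end{equation}
where $f$ is one of the two densities above, or the density of $\Lambda_1+\rho\Lambda_2$ with $\frac12\le\rho<1$. The value $\rho=1$ follows by continuity. The third density is proportional to $e^{-|x|}-\rho e^{-|x|/\rho}$.

Put $\psi:=-\log f$. In the three cases, $\psi''(x)$ equals
$$
\frac1{2\cosh^2(x/2)},\qquad\frac1{\cosh^2x},\qquad\omega^2\sum_{r\ge1}r\rho^re^{-r\omega|x|}\quad(\omega:=\rho^{-1}-1).
$$
Each is even and non-increasing on $\R_{\ge0}$. Hence $\int_{x-z}^{x+z}\psi''\le\int_{-z}^z\psi''$ for $z\ge0$. Integrating over $0\le z\le|y|$, we get
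$$
\frac{f(x+y)+f(x-y)}2\ge\sqrt{f(x+y)f(x-y)}\ge\frac{f(x)f(y)}{f(0)}.
$$
So the left side of \eqref{eq:32b} is at least $f(x)\Ex[f(\Lambda)]/f(0)$. In the three cases, $\Ex[f(\Lambda)]/f(0)$ equals
$$
4\log2-2,\qquad\log2,\qquad\frac{1+2\rho}{2+2\rho}.
$$
All three numbers are at least $\frac23$.
\end{proof}

\subsection{Generalized Gaussian noises}

\begin{proof}[Proof of Theorem~\ref{thm:GG}]
The distribution is log-concave for $\beta\ge1$, and it is infinitely divisible for $0<\beta\le1$ \cite{DBPS}. So (i) and the sufficiency in (ii) follow from Theorems~\ref{thm:main} and~\ref{thm:ID}. It remains to give counterexamples for $\beta<1$ and for $\beta>2$. Let $\xi$ denote a copy of the noise, with density $f$.

\emph{The case $\beta<1$.} Put $T:=|\xi|$ and $\kappa:=2f(0)$. As $c\downarrow0$, we have $\theta_\xi(c)=\kappa c+o(c)$ and
$$
\Ex[\max\{T,c\}]=\Ex[T]+\tfrac12\kappa c^2+o(c^2),\qquad\Ex[\max\{T,c\}^2]=\Ex[T^2]+O(c^3).
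$$
Hence
\begin{align*}
\Va[\ell_c^\xi(\xi)]&=\Va[\max\{T,c\}]+\Ex\bigl[(\theta_\xi(c)T-\min\{T,c\})^2\bigr]\\
&=\Va[T]+c^2\bigl(\kappa^2\Ex[T^2]-3\kappa\Ex[T]+1\bigr)+o(c^2).
\end{align*}
The function $\exp(-t^\beta)$ is completely monotone. By Bernstein's theorem, $T$ is distributed as the product of a standard exponential variable and an independent non-constant variable $S>0$. Thus $\kappa=\Ex[1/S]$, $\Ex[T]=\Ex[S]$ and $\Ex[T^2]\ge2\Ex[S]^2$. With $y:=\Ex[S]\Ex[1/S]>1$, the coefficient of $c^2$ is at least $(2y-1)(y-1)>0$. So we can fix $c>0$ such that
\begin{equation}\label{eq:fail}
\Va[\ell_c^\xi(\xi)]>\Va[|\xi|].
\end{equation}

Put $\theta:=\theta_\xi(c)$. For $\varepsilon>0$ and $N:=\lceil\varepsilon^{-3}\rceil$, consider the errors and prices given by
\begin{gather*}
Z_0=\xi_0,\qquad(w_0,\theta_0)=(1,\theta),\\
Z_i=\xi_i+\varepsilon\xi_0,\qquad(w_i,\theta_i)=\Bigl(\frac1{N\varepsilon},-\theta\Bigr)\qquad(1\le i\le N).
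\end{gather*}
The matrix is non-negative. We have $C_0=-c$ and $C_i=c_\varepsilon$ for $i\ge1$, where $c_\varepsilon\to c$ as $\varepsilon\to0$. Given $\xi_0$, the conditional variances of $L(Z+C)$ and $L(Z)$ are at most $4\Va[\xi]/(N\varepsilon^2)$, which tends to zero.

Put $M(x):=\Ex|\xi+x|$, so that $M'=\theta_\xi$. Up to constants, the two conditional expectations are
$$
|\xi_0-c|+\frac{M(c_\varepsilon+\varepsilon\xi_0)-M(c_\varepsilon)}\varepsilon,\qquad|\xi_0|+\frac{M(\varepsilon\xi_0)-M(0)}\varepsilon.
$$
By dominated convergence, they tend in mean square to $\ell_c^\xi(\xi_0)$ and $|\xi_0|$. By \eqref{eq:fail}, inequality \eqref{eq:W} fails for small $\varepsilon$.

\emph{The case $\beta>2$.} With $a:=1/\beta$, the kurtosis of $\xi$ is
$$
\frac{\Gamma(5a)\Gamma(a)}{\Gamma(3a)^2}=\prod_{k\ge0}\Bigl(1-\frac{4a^2}{(k+3a)^2}\Bigr)^{-1}.
$$
It is strictly increasing in $a$ and equals $3$ at $a=\frac12$. Hence $U:=\xi_1+\xi_2$ and $U':=\xi_1-\xi_2$ satisfy
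$$
\Cov\bigl(U^2,(U')^2\bigr)=2\bigl(\Ex[\xi^4]-3\Ex[\xi^2]^2\bigr)<0.
$$

Take the two errors $X=\xi_3+\varepsilon U$ and $Y=\xi_4+\varepsilon U'$, and define $e_d$ as in \eqref{eq:der} with $W=\xi$. Conditioning on $(U,U')$ and discarding odd parts, we get $K_{X,Y}(0,d)=\Cov(e_0(\varepsilon U),e_d(\varepsilon U'))$ for $d\ge0$. The function $e_d''(x)=f(x-d)+f(x+d)$ is bounded and continuous, so
$$
K_{X,Y}(0,d)=\varepsilon^4f(0)f(d)\Cov\bigl(U^2,(U')^2\bigr)+o(\varepsilon^4).
$$
Since $f(1)<f(0)$, condition \eqref{eq:bad} holds with $d=1$ for small $\varepsilon$. As shown in the proof of Theorem~\ref{thm:main}, inequality \eqref{eq:W} then fails for some prices.
\end{proof}

\end{document}
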